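# Solution of Discretized Chebyshev Approximation Problems by $\tilde O((n/\epsilon)^{1/3}+1/\epsilon)$ Least-Squares Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Chebyshev approximation with $n$ parameters on a grid of $m$ points, without a Haar, uniqueness, or regularity condition. In the first part, we give a deterministic method which, in exact arithmetic, reaches and certifies the relative accuracy $\epsilon$ after $\tilde O((n/\epsilon)^{1/3}+1/\epsilon)$ weighted least-squares steps. Here, $\tilde O$ hides powers of $\ln(mn/\epsilon)$. For $\epsilon\ge n^{-1/2}$, the bound is $\tilde O((n/\epsilon)^{1/3})$, whereas the best earlier bounds are $\tilde O(n^{1/3}\epsilon^{-2/3})$ and $\tilde O(n^{1/2})$. In the second part, we show that the exponents cannot be improved for $n^{-1/2}\le\epsilon\le1/2$. For each fixed $\delta>0$ and large $n$, a method which reads the function and the basis sequentially and stores polynomially many bits needs $n^{-\delta}(n/\epsilon)^{1/3}$ sweeps over the grid in the worst case.

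**Key Words.** Semi-infinite programming, discretization, Chebyshev approximation, iteratively reweighted least squares, iteration complexity.

## 1. Introduction

Let $G$ be a grid of $m$ points. For each $x\in G$, let a vector $r(x)\in\mathbb R^q$ and a matrix $Z(x)\in\mathbb R^{q\times n}$ be given. With $|\cdot|$ the Euclidean norm, we set

$$e(a,x):=|r(x)-Z(x)a|,\qquad E(a):=\max_{x\in G}e(a,x),$$

and we study the problem

$$P[G]:\quad\text{Minimize }E(a)\text{ over all }a\in\mathbb R^n.$$

Its minimal value is denoted by $\mu$. We call $a$ an $\epsilon$-solution if $E(a)\le(1+\epsilon)\mu$. For $q=1$, this is the discretized real Chebyshev problem, also known as $\ell_\infty$ regression. The case $q=2$ includes complex approximation.

Such problems arise with very large $m$ from the discretization of semi-infinite programs. Reemtsen (Ref. 1) solves them by linear programs on small subsets of $G$. He reports that most of the time is spent in evaluating the constraints on the whole grid. We call one such evaluation a sweep. He also finds that vertex solutions behave badly for singular problems, and that convergence improves when the solution nearest to the preceding iterate is selected. He notes that no theory for the rate of convergence is available, and he closes by asking which approximate nonvertex solutions should be used. We take up this question in quantitative form: how many sweeps does an $\epsilon$-solution require, and which nonvertex points attain this number?

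Weighted least-squares solutions have been used for $P[G]$ since Lawson (Ref. 2). For $q=1$, the width reduction technique of Ref. 3 leads to $\tilde O(m^{1/3}\epsilon^{-O(1)})$ least-squares steps (Ref. 4). This was improved to $\tilde O(m^{1/3}\epsilon^{-2/3})$ (Refs. 5, 6) and by Jambulapati, Liu, and Sidford (Ref. 7) to $\tilde O(n^{1/3}\epsilon^{-2/3})$. The last bound was recently extended to $q>1$ in Ref. 8. For $q=1$, the interior-point method of Lee and Sidford (Ref. 9) needs $\tilde O(n^{1/2})$ steps, and it can be organized in $\tilde O(n^{1/2})$ sweeps (Ref. 10). Lower bounds on the number of sweeps for linear programs of fixed dimension are given in Ref. 11.

In Section 2, we present an algorithm which tests a given error level. In Section 3, we derive from it our main result: in exact arithmetic, an $\epsilon$-solution is obtained by

$$\tilde O\big((n/\epsilon)^{1/3}+1/\epsilon\big)\tag{1}$$

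weighted least-squares steps. The first term dominates for $\epsilon\ge n^{-1/2}$. Thus, (1) improves on the earlier bounds by a power of $n$ whenever $\epsilon=n^{-t}$ with $0<t<1/2$. For example, at $\epsilon=n^{-1/4}$, Refs. 7 and 9 both give $n^{1/2}$ steps, while (1) gives $n^{5/12}$. Unlike the algorithms of Ref. 1, ours works with weights on $G$ rather than with subsets.

In Section 4, we prove a lower bound which agrees with (1) up to a factor $n^{\delta}$ for $n^{-1/2}\le\epsilon\le1/2$. It applies to all sweep methods storing polynomially many bits, whatever subproblems they solve.

## 2. Least-Squares Method

We make the following assumption, which can always be enforced by deleting parameters.

**Assumption A1.** If $Z(x)a=0$ for all $x\in G$, then $a=0$.

Sums without a range are taken over $x\in G$. For a weight function $W\ge0$ on $G$, let

$$H_W:=\sum W(x)Z(x)^TZ(x),\qquad \|b\|_W^2:=b^TH_Wb.$$

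If $H_W$ is positive definite, let $a_W$ be the minimizer of $\sum W(x)e(a,x)^2$. Then,

$$\lambda(W):=\Big[\sum W(x)e(a_W,x)^2\Big/\sum W(x)\Big]^{1/2}\le\mu.\tag{2}$$

In this section, we compare $\mu$ with the level 1. For that purpose, we use

$$\Phi(W):=\max_a\sum W(x)\big(1-e(a,x)^2\big).$$

The maximum is attained at $a_W$. The function $\Phi$ is convex, and $\Phi(W)<0$ means $\lambda(W)>1$. We further define

$$h_W(x):=\max\{|Z(x)b|^2\mid \|b\|_W\le1\},\qquad \sigma_W(x):=\operatorname{tr}\big(Z(x)H_W^{-1}Z(x)^T\big).$$

By $\hat\sigma_W$, we denote any function with $\sigma_W\le\hat\sigma_W\le2\sigma_W$. Since $h_W(x)$ is the largest eigenvalue of $Z(x)H_W^{-1}Z(x)^T$ and $\sum W\sigma_W=n$, we have

$$h_W\le\hat\sigma_W,\qquad \sum W(x)\hat\sigma_W(x)\le2n.\tag{3}$$

Given an integer $K\ge2$, we fix

$$p:=\lceil\ln(30mnK)\rceil,\qquad c:=2\cdot10^4,\qquad \beta:=4nK,\qquad T_0:=128cnp^3+48pK^2.$$

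Note that $p\ge5$. No effort is made to obtain small constants. Operations on functions on $G$ are meant pointwise.

**Algorithm 2.1.**

**Step 0.** Set $w_1:=1/m$ and $w_{i+1}:=w_i\hat\sigma_{w_i}$ for $i=1,\dots,p$. Define the functions
$$W:=(K/p)(w_1+\dots+w_p),\qquad T:=T_0,\qquad y:=1$$
on $G$. Set $k:=1$, $A:=0$, and $s:=0\in\mathbb R^n$.

**Step 1.** Compute $a:=a_W$. If $\Phi(W)<0$, stop. Otherwise, set $v:=T/(4pk^2)$.

**Step 2.** If $e(a,x)>1+v(x)$ for some $x\in G$, add $k^2/(4cp^2)$ to $W(x)$ for one such $x$, and go to Step 1.

**Step 3.** Compute
$$Y:=mK+\sum y(x),\qquad d:=\frac{\beta k^2y}{YT},\qquad b:=a_{W+d}.$$
Let $\theta$ be the largest number in $(0,1]$ with $\theta(e(b,x)-1)\le2v(x)$ for all $x\in G$. Set
$$u:=\theta k^2\big(1-e(b,\cdot)\big)/T,\qquad \zeta:=k^2\hat\sigma_d/T.$$

**Step 4.** Replace $W,T,A,s$ by $W+\theta d,\ (1+u)T,\ A+\theta k^2,\ s+\theta k^2b$. If $\theta<1$, replace $y$ by $(1+u)^{-p}y$. If $\theta=1$, replace $y$ by $(1+u)^{-p}y+p\zeta y+1$ and $k$ by $k+1$.

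**Step 5.** If $A\ge K^3/3$, stop with $\bar a:=s/A$. Otherwise, go to Step 1.

An iteration begins whenever Step 2 is entered. We call it an exchange iteration if it ends in Step 2, a short iteration if $\theta<1$, and a full iteration if $\theta=1$. The choice of $\theta$ gives

$$u\ge-1/(2p).\tag{4}$$

Hence, $T$, $y$, and $d$ stay positive. Also, $w_i(x)>0$ whenever $Z(x)\ne0$. By A1, all matrices to be inverted are therefore positive definite.

**Theorem 2.1.** Under Assumption A1, the following holds for Algorithm 2.1.

(a) It stops after at most $9K$ iterations.

(b) If it stops in Step 1, then $\mu\ge\lambda(W)>1$.

(c) If it stops in Step 5, then
$$E(\bar a)\le1+384c\,np^3/K^3+144p/K.$$

For the proof, we need three properties of least-squares solutions.

**Lemma 2.1.** Let $H_W$ be positive definite and $a=a_W$.

(a) If $d\ge0$, $b=a_{W+d}$, and $0\le\theta\le1$, then
$$\Phi(W+\theta d)\le\Phi(W)+\theta\sum d(x)\big(1-e(b,x)^2\big)-\theta\|b-a\|_W^2.$$

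(b) Let $v,\bar h>0$, $e(a,x)\ge1+v$, and $h_W(x)\le\bar h$. Then, adding $v/\bar h$ to $W(x)$ decreases $\Phi$ by at least $v^2/\bar h$.

(c) If $Z(x)\ne0$ and $W\ge W_1+\dots+W_j$ with all $H_{W_i}$ positive definite, then
$$1/h_W(x)\ge1/h_{W_1}(x)+\dots+1/h_{W_j}(x).$$

**Proof.** The normal equations give
$$\sum W(x)\big(1-e(b,x)^2\big)=\Phi(W)-\|b-a\|_W^2.$$
Thus, (a) holds with equality for $\theta=1$. The convexity of $\Phi$ gives the general case.

For (b), let $b$ be the new least-squares solution and $\xi:=|Z(x)(b-a)|$. Then, $\|b-a\|_W^2\ge\xi^2/\bar h$ and
$$1-e(b,x)^2\le2\big(1-e(b,x)\big)\le2(\xi-v).$$
By (a), the change of $\Phi$ is at most $(2v\xi-2v^2-\xi^2)/\bar h\le-v^2/\bar h$.

Statement (c) follows from $1/h_W(x)=\min\{\|b\|_W^2\mid|Z(x)b|=1\}$. □

**Proof of Theorem 2.1.** Statement (b) follows from (2). Next, $T(x)-T_0$ is the sum of the numbers $\theta k^2(1-e(b,x))$ over all short and full iterations performed so far. Since $T>0$ and $e(\cdot,x)$ is convex, we obtain $e(\bar a,x)\le1+T_0/A$. This proves (c).

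At the beginning of an iteration, we have $A<K^3/3$. The full iterations contribute $1^2+\dots+(k-1)^2$ to $A$. Therefore,

$$k\le K,\qquad T\le T_0+A\le KT_0.\tag{5}$$

To prove (a), we consider the potential

$$\Psi:=\Phi(W)+\frac{2\beta}{p}\ln\frac{Y}{mK},\qquad Y=mK+\sum y(x).$$

By (3), $\sum w_i(x)\le2n$ for every $i$. Hence, initially,

$$\Psi\le2nK+2\beta/(pK)\le2nK+2n.\tag{6}$$

For $Z(x)\ne0$, Lemma 2.1(c) and the inequality of the arithmetic and geometric means show that the initial $W$ satisfies

$$\frac1{h_W(x)}\ge\frac Kp\sum_{i=1}^p\frac{w_i(x)}{w_{i+1}(x)}\ge K\Big(\frac{w_1(x)}{w_{p+1}(x)}\Big)^{1/p}\ge K(2mn)^{-1/p}\ge\frac K3.\tag{7}$$

Since $W$ only increases, $h_W\le3/K$ holds throughout. We now prove the following statement by induction over the iterations.

(S) A full iteration increases $\Psi$ by at most $6n$. Every other iteration decreases $\Psi$ by at least $n$.

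Consider the beginning of an iteration, and let (S) hold for all earlier ones. By (5) and (6), $\Psi\le8nK=2\beta$. Since the test in Step 1 has been passed, $\Phi(W)\ge0$. Thus,

$$y\le Y\le mK\exp(p)\le\exp(2p).\tag{8}$$

*Bounds for $T$.* Fix $x\in G$, and suppress it in the notation. Let $T_l,d_l,\zeta_l$ be the quantities used in Step 3 of the $l$th full iteration, $1\le l<k$. By Step 4, the product $yT^p$ never decreases. By (4), $(1+u)^p\ge1/2$, so that the $l$th full iteration multiplies this product by at least $1+p\zeta_l/2$.

We have $y\ge1$ initially and immediately after each full iteration. By (8), the value of $T$ at each of these moments is therefore at most $\exp(2)<8$ times its present value. Together with (4), this gives

$$T\ge T_0/8\ge6pK^2,\qquad T_l\le16T\quad(1\le l<k).\tag{9}$$

Comparing the present and the initial values of $yT^p$, we also get from (5) and (8)

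$$\sum_{l=1}^{k-1}\ln(1+p\zeta_l/2)\le2p+p\ln K\le2p^2.\tag{10}$$

*Bound for $h_W$.* We claim that

$$h_W\le\bar h:=cpT/k^4.\tag{11}$$

We may assume $Z(x)\ne0$. If $k<12p^2$, then $k^4\le12p^2K^3$. Hence, $\bar h\ge c/(2K)$ by (9), and (11) follows from (7).

Let $k\ge12p^2$. There are at least $k/3$ integers $l$ with $k/2\le l<k$. By (10), at least $k/6$ of them satisfy
$$\ln(1+p\zeta_l/2)\le12p^2/k\le1,$$
and thus $\zeta_l\le48p/k$. For these $l$, (3) and (9) yield
$$h_{d_l}\le\zeta_lT_l/l^2\le3072\,pT/k^3.$$
Since $W\ge d_1+\dots+d_{k-1}$, Lemma 2.1(c) gives $h_W\le18432\,pT/k^4$. This proves (11).

By (9) and the definition of $v$, we have at every grid point

$$\frac v{\bar h}=\frac{k^2}{4cp^2},\qquad \frac{v^2}{\bar h}=\frac T{16cp^3}\ge n.\tag{12}$$

*Change of the potential.* For an exchange iteration, (S) follows from Lemma 2.1(b), (11), and (12), since $y$ is unchanged.

For the other iterations, we write $1-e^2=2(1-e)-(1-e)^2$. As $T/(\theta k^2)\ge6p$ by (5) and (9), we obtain

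$$\theta d\,\big(1-e(b,\cdot)^2\big)=\frac{\beta y}{Y}\Big(2u-\frac{T}{\theta k^2}u^2\Big)\le\frac{\beta y}Y(2u-6pu^2).\tag{13}$$

In the range (4), the second derivative of $(1+u)^{-p}$ is at most $4p(p+1)\le6p^2$. Hence, $(1+u)^{-p}\le1-pu+3p^2u^2$, and so

$$\frac{2\beta}{pY}\big((1+u)^{-p}-1\big)y\le\frac{\beta y}Y(-2u+6pu^2).\tag{14}$$

The right-hand sides of (13) and (14) cancel. Moreover, the change of $\ln Y$ is at most the change of $Y$ divided by $Y$.

By Lemma 2.1(a), a short iteration therefore decreases $\Psi$ by at least $\theta\|b-a\|_W^2$. In such an iteration, there is an $x$ with $e(b,x)=1+2v(x)/\theta$, while $e(a,x)\le1+v(x)$ by Step 2. Thus, $|Z(x)(b-a)|\ge v(x)/\theta$, and
$$\theta\|b-a\|_W^2\ge\frac{v(x)^2}{\theta\bar h(x)}\ge n.$$

In a full iteration, only the additional terms $p\zeta y+1$ remain to be considered. By (3), they contribute at most
$$\frac{2\beta}{pY}\sum(p\zeta y+1)=2\sum d\,\hat\sigma_d+\frac{2\beta m}{pY}\le4n+2n.$$
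This completes the proof of (S).

Finally, $\Psi\ge0$ at the beginning of every iteration. By (5), (6), and (S), each iteration is therefore preceded by at most $K-1$ full iterations and at most $8K$ others. This proves (a). □

**Remark 2.1.** The point $b$ minimizes $\|b-a\|_W^2+\sum d(x)e(b,x)^2$. As in rule (11) of Ref. 1, it is thus kept close to the preceding solution, but in a norm which the algorithm builds up. Inequality (11) above describes this norm. For $k$ of order $K$ and $T_0$ of order $\epsilon K^3$, it says that, up to a logarithm,
$$h_W(x)\lesssim\big(\epsilon+\text{mean slack at }x\big)/K.$$
At nearly active points, this is smaller by a factor $\epsilon$ than the uniform bound (7). This factor accounts for the passage from $\epsilon^{-2/3}$ to $\epsilon^{-1/3}$.

**Remark 2.2.** Averaging least-squares solutions while raising the weight at points of large error is the width reduction idea of Refs. 3–5. Step 0 is the fixed-point iteration analyzed in Ref. 12, and weights of this kind are used for $P[G]$ in Ref. 7. Keeping multiplicative weights away from zero, as in Step 4, is a device known from Ref. 13.

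## 3. Application to the Chebyshev Approximation Problem

For $0<\epsilon\le1$, we set

$$L:=\ln(3mn/\epsilon),\qquad R:=(n/\epsilon)^{1/3}+1/\epsilon.$$

The constants in the $O$-symbols of this section are absolute. As in Ref. 7, linear systems are assumed to be solved exactly.

**Theorem 3.1.** Under Assumption A1, a point $\bar a$ and a weight function $W$ with

$$\lambda(W)\le\mu\le E(\bar a)\le(1+\epsilon)\lambda(W)\tag{15}$$

can be computed in exact arithmetic in each of the following ways.

(a) Deterministically, with $O(RL^2)$ inversions of matrices $H_w$, $w\ge0$. This needs $O(RL^2)$ sweeps and storage for $O(n^2RL)$ numbers besides the data of the current grid point.

(b) With probability at least $1-\exp(-L)$, by solving $O(RL^3)$ linear systems with matrices $H_w$, each for a single right-hand side.

**Proof.** We can choose $K=O(RL)$ so that $p=O(L)$, $p\le K$, and the bound in Theorem 2.1(c) is at most $1+\epsilon/4$. Applied to the data $r/t$ and $Z/t$, Algorithm 2.1 then returns either $W$ with $\lambda(W)>t$ or $\bar a$ with $E(\bar a)\le(1+\epsilon/4)t$.

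For $W=1$, we have $E(a_W)\le\sqrt m\,\lambda(W)$. If $\lambda(W)=0$, we are done. Otherwise, we repeatedly take for $t$ the geometric mean of the best lower and upper bounds found so far. If $\Delta$ is the logarithm of the ratio of these bounds, one run replaces $\Delta$ by at most $\Delta/2+\epsilon/4$. After $O(L)$ runs, $\Delta\le2\epsilon/3\le\ln(1+\epsilon)$. This is (15).

For (a), we take $\hat\sigma=\sigma$. Step 0 needs $p$ inversions, and each iteration needs at most three. During a run, we store the inverses from Step 0. For each iteration, we store either the point chosen in Step 2 or the quantities $Y,b,\theta,H_d^{-1}$. From these, $W(x)$, $T(x)$, and $y(x)$ can be recomputed when $x$ is read. An iteration then consists of a bounded number of sweeps, in which sums and extrema over $G$ are formed.

For (b), only the computation of $\hat\sigma_w$ has to be changed. We use the random projection idea of Ref. 14. With independent standard normal vectors $g_x\in\mathbb R^q$, we solve
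$$H_w\xi=\sum w(x)^{1/2}Z(x)^Tg_x.$$
Then, $\xi$ is centered normal with covariance $H_w^{-1}$, and $|Z(x)\xi|^2$ has the mean $\sigma_w(x)$. The average of $j$ independent copies has the form $X=\sum_i\alpha_i\gamma_i^2$, where the $\gamma_i$ are independent standard normal variables, $0\le\alpha_i\le\sigma_w(x)/j$, and $\sum_i\alpha_i=\sigma_w(x)$.

By Lemma 1 of Ref. 15, such a sum deviates from its mean by more than $2\|\alpha\|_2\sqrt z+2\|\alpha\|_\infty z$ with probability at most $2\exp(-z)$. Taking $z=j/100$, we see that $3X/2\in[\sigma_w(x),2\sigma_w(x)]$, except with probability $2\exp(-j/100)$. A union bound over all points and all calls shows that $j=O(L)$ suffices. □

**Remark 3.1.** For $q=1$ and $\mu>0$, the dual problem is solved as well. The function $\chi:=W\cdot(r-Za_W)$ satisfies $\sum\chi Z=0$, and the Cauchy–Schwarz inequality gives
$$\sum\chi r\ge\lambda(W)\sum|\chi|.$$
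By (15), a multiple of $\chi$ thus minimizes the $\ell_1$ norm under the $n+1$ equations $\sum\chi Z=0$, $\sum\chi r=1$, up to the factor $1+\epsilon$.

**Remark 3.2.** Consider a general discretized linear problem with constraints $g(a,x)\le0$, $x\in G$. Let an objective value and a number $\Omega>0$ be given such that some $a$ with this value satisfies $-\Omega\le g(a,\cdot)\le0$. We can apply Theorem 3.1 to $g+\Omega/2$ on the corresponding level hyperplane. This yields a point with the same objective value and $g\le\epsilon\Omega/2$ on $G$.

## 4. Lower Bound

In this section, $q=1$, and the internal notation of Algorithm 2.1 is no longer used. A *sweep method with $M$ bits* reads, in every sweep, the data $Z(x),r(x)$ of all grid points in a prescribed order. Between two points, it retains at most $M$ bits. Its computations are otherwise unrestricted and may be randomized. Its output is determined by its final memory.

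**Theorem 4.1.** For all $\alpha\ge1$ and $\delta>0$, there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{-1/2}\le\epsilon\le1/2$. Suppose that a sweep method with at most $n^\alpha$ bits finds an $\epsilon$-solution with probability at least $2/3$ for every problem $P[G]$ which satisfies A1 and has $n$ parameters, at most $n^C$ points, and integer data of modulus at most $n^C$. Then, its worst-case number of sweeps is at least
$$n^{-\delta}(n/\epsilon)^{1/3}.$$

We reduce from the pointer chasing problem of Ref. 16. The following variant is proved by the standard argument; cf. Ref. 17.

**Lemma 4.1.** Let $N$ be even, and let $f_1,\dots,f_J$ be independent, uniformly random maps of $\mathbb Z_N$ into itself. Set
$$\omega_{-1}=\omega_0=0,\qquad \omega_j:=\omega_{j-2}+f_j(\omega_{j-1}).$$
Player I knows the $f_j$ with even $j$, and Player II those with odd $j$. They alternately send $J$ messages of $M$ bits, Player I beginning. Then, a function of the messages equals the parity of $\omega_J$ with probability at most
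$$1/2+J\big[J(M+\ln N)/(2N)\big]^{1/2}.$$

**Proof.** By averaging, we may assume that the players are deterministic. Let $U_j$ consist of the first $j$ messages and of $\omega_1,\dots,\omega_{j-1}$. Let $\Delta_j$ be the expected total variation distance between the law of $\omega_j$ given $U_j$ and the uniform law. Clearly, $\Delta_1=0$.

Given $U_j$, both $\omega_j$ and message $j+1$ are functions of the input of the player who knows $f_j$. By induction, the two inputs are therefore independent given $U_j$. Consequently, the law of $f_{j+1}$ given $U_{j+1}$ equals its law given $U_j$.

For $\omega\in\mathbb Z_N$, let $D(U_j,\omega)\in[0,1]$ be the distance between the law of $f_{j+1}(\omega)$ given $U_j$ and the uniform law. Pinsker's inequality and concavity give
$$\Delta_{j+1}=\mathbb E\,D(U_j,\omega_j)\le\Delta_j+\frac1N\sum_\omega\mathbb E\,D(U_j,\omega)\le\Delta_j+\Big[\frac1{2N}\sum_\omega I\big(f_{j+1}(\omega);U_j\big)\Big]^{1/2},$$
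where $I$ is the mutual information. The values $f_{j+1}(\omega)$ are independent. Hence, the last sum is at most the entropy of $U_j$, which is at most $J(M+\ln N)$. The probability in question is at most $1/2+\Delta_J$. □

We next describe the sequence $\omega_j$ by states which remember a few earlier values. Let $\ell$ be a prime, let $\nu\ge0$ and $\tau\ge1$ be integers, and let $J:=\ell^\nu\tau-1$. For $0\le j\le J$ and $0\le h\le\nu$, let $j_h$ be the largest multiple of $\ell^h\tau$ not exceeding $j$. The times $j$ with a common value of $j_h$ form an *$h$-block*.

Let $S_j$ be the set of all maps
$$\pi:\{j,j_0,\dots,j_\nu\}\to\mathbb Z_N^2.$$
We call $(\pi(j_h),\dots,\pi(j_\nu))$ the *$h$-label* of the state $\pi$. If $j<J$ and $\pi(j)=(\omega,\omega')$, we define the successor $\pi^+\in S_{j+1}$ by
$$\pi^+(j+1):=\big(\omega',\,\omega+f_{j+1}(\omega')\big)$$
and by $\pi^+=\pi$ at the other arguments. This is possible because $(j+1)_h$ equals $j_h$ or $j+1$. The definitions imply the following facts.

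(P1) If $j$ and $j+1$ lie in one $h$-block, then $\pi$ and $\pi^+$ have the same $h$-label.

(P2) At the first time of an $h$-block, a state is determined by its $h$-label.

(P3) If $j$ and $j+1$ lie in one $0$-block, then $\pi\mapsto\pi^+$ is injective.

We set $t_j:=1/\tau$ if $j$ and $j+1$ lie in one $0$-block, and $t_j:=2$ otherwise. The next lemma provides distances between states which have low rank and do not increase along successors.

**Lemma 4.2.** Let $\kappa$ be an integer with $2\le\kappa<\ell$ and $\ell^\kappa\ge N^{2\nu+4}$. There are matrices $Q_j$ indexed by $S_j\times S_j$, not depending on $f_1,\dots,f_J$, with the following properties.

(a) The diagonal entries are zero, and all other entries lie in $[1,2]$.

(b) $0\le Q_j(\pi,\rho)-Q_{j+1}(\pi^+,\rho^+)\le t_j$ for $j<J$, all $\pi,\rho\in S_j$, and every $f_{j+1}$.

(c) $\operatorname{rank}Q_j\le C_1\ell^{\nu+2}\tau^2$, and all entries are multiples of $\Lambda^{-\nu-2}$ for one positive integer $\Lambda\le C_1\ell\tau$.

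Here, $C_1$ depends only on $\kappa$ and $\nu$.

**Proof.** We use Reed–Solomon codes. For a prime $\ell'\ge\ell$, the value tables of the polynomials of degree less than $\kappa$ over $\mathbb Z_{\ell'}$ are words of length $\ell'$. Any two of them agree in at most $\kappa$ positions. There are at least $\ell^\kappa$ words, enough to encode all states in $S_j$ or all $h$-labels.

By Bertrand's postulate, we can choose a prime $\ell'$ of order $\ell\tau$ with
$$\Lambda:=\ell'-\kappa\ge(2\kappa)^{\nu+1}\ell\tau.$$
We put $\gamma:=\kappa/\Lambda$ and $\eta_h:=2\gamma\tau(2\kappa)^h$, so that $\ell\eta_\nu\le1$. For $h=0,\dots,\nu$, we construct matrices $Q_j^h$ with the following properties.

(i) The diagonal is zero, and the other entries lie in $[1,1+\ell\eta_h]$.

(ii) $Q_j^h(\pi,\rho)\le1+\eta_h$ if the $h$-labels of $\pi$ and $\rho$ differ.

(iii) The difference $Q_j^h(\pi,\rho)-Q_{j+1}^h(\pi^+,\rho^+)$ is nonnegative if $j,j+1$ lie in one $h$-block. It is at most $2^{h+2}\gamma$ if they lie in one $0$-block.

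(iv) The rank is at most $R_h:=(3\ell)^h(\ell'^2+1)$, and the entries are multiples of $\Lambda^{-h-2}$.

For $h=0$, we encode the states by words of length $\ell'$. Let $B_j(\pi,\rho)$ count the positions in which the two words agree. This matrix has rank at most $\ell'^2$. If $j$ is the $i$th time of its $0$-block, $1\le i\le\tau$, we set
$$Q_j^0:=s_i(\ell'-B_j)/\Lambda,\qquad s_i:=1+2\gamma(\tau-i)\le2.$$
Here and below, operations on matrices are entrywise. The off-diagonal entries lie in $[s_i,s_i+2\gamma]=[s_i,s_{i-1}]$, and $s_0=1+\eta_0$. Together with (P3), this gives (i)–(iv).

Let $h\ge1$ and $\eta:=\eta_{h-1}$. We encode the $h$-labels by words of length $\ell$. Let $F_i(\pi,\rho)$ be 1 if the words of the two labels agree in position $i$, and 0 otherwise. Each $F_i$ has rank at most $\ell$. If $j$ lies in the $i$th of the $\ell$ blocks of level $h-1$ within its $h$-block, we set

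$$Q_j^h:=1+\big(1+2\eta(\ell-i)\big)F_i\,(Q_j^{h-1}-1)+2\eta\sum_{i'>i}F_{i'}.\tag{16}$$

The factor $1+2\eta(\ell-i)$ lies in $[1,2]$. On the diagonal, all $F_{i'}$ equal 1, so that (16) vanishes. Off the diagonal, (16) lies between 1 and $1+4\ell\eta\le1+\ell\eta_h$. This is (i).

Whenever the $(h-1)$-labels of $\pi$ and $\rho$ differ, (ii) for $h-1$ yields

$$Q_j^h(\pi,\rho)\le1+2\eta\sum_{i'\ge i}F_{i'}(\pi,\rho).\tag{17}$$

If the $h$-labels differ, then so do the $(h-1)$-labels, and at most $\kappa$ terms in (17) are nonzero. This proves (ii).

For (iii), let $j,j+1$ lie in one $h$-block. By (P1), $F_{i'}(\pi^+,\rho^+)=F_{i'}(\pi,\rho)$ for all $i'$. If $j,j+1$ also lie in one $(h-1)$-block, the difference in (iii) is that of level $h-1$ multiplied by a number in $[0,2]$.

Otherwise, $j+1$ is the first time of the $(i+1)$st block of level $h-1$. The case $\pi^+=\rho^+$ is trivial. If $\pi^+\ne\rho^+$, then $\pi\ne\rho$, and by (P2) the $(h-1)$-labels of $\pi^+$ and $\rho^+$ differ. From (17) at time $j+1$ and (16) at time $j$, we get
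$$Q_{j+1}^h(\pi^+,\rho^+)\le1+2\eta\sum_{i'>i}F_{i'}(\pi,\rho)\le Q_j^h(\pi,\rho).$$

Finally, the rank of an entrywise product is at most the product of the ranks. Hence, (16) has rank at most
$$1+\ell(R_{h-1}+1)+\ell(\ell-1)\le R_h.$$
Since $\eta$ is a multiple of $1/\Lambda$, (iv) follows.

We take $Q_j:=Q_j^\nu$. All times lie in one $\nu$-block, and $2^{\nu+2}\gamma\le2\eta_\nu/\tau\le1/\tau$. This gives (a)–(c). □

**Proof of Theorem 4.1.** We may assume $\delta<1/3$, and we let $n$ be large. We choose a prime $\ell\in[n^{\delta/4},2n^{\delta/4}]$ and the largest integer $\nu\ge0$ with

$$\ell^\nu\le1/(2\epsilon),\qquad \ell^{2\nu+3}\le n.\tag{18}$$

We further set
$$\tau:=\lfloor(n/\ell^{2\nu+3})^{1/3}\rfloor,\qquad N:=2\lceil n^{\alpha+4}\rceil.$$
Since $\nu\le2/\delta$, Lemma 4.2 applies with $\kappa$ and $C_1$ bounded in terms of $\alpha$ and $\delta$. The maximality of $\nu$ and $n\ge\epsilon^{-2}$ give $\ell^\nu\ge1/(\epsilon\ell^3)$. Hence,

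$$n\ge J+1=\ell^\nu\tau\ge\frac{(n\ell^\nu)^{1/3}}{2\ell}\ge\frac18n^{-\delta/2}(n/\epsilon)^{1/3}.\tag{19}$$

For each $j$, let $\psi_j:S_j\to\mathbb R$ be an unknown element of the column space of $Q_j$, expressed in a basis of columns. The total number of parameters is at most
$$C_1\ell^{2\nu+2}\tau^3\le C_1n/\ell\le n.$$
We add dummy parameters to reach $n$. Let $\pi_0\in S_0$ have the value $(0,0)$, and let $\pi_{j+1}:=\pi_j^+$. Then, $\pi_j(j)=(\omega_{j-1},\omega_j)$. We call $\pi\in S_J$ odd if the second component of $\pi(J)$ is odd, and we impose the conditions

$$\begin{aligned}
-1&\le\psi_0(\pi_0)\le0,\\
0&\le\psi_j(\pi)-\psi_{j+1}(\pi^+)\le t_j&&(j<J,\ \pi\in S_j),\\
1&\le\psi_J(\pi)\le2&&(\pi\in S_J\text{ odd}).
\end{aligned}\tag{20}$$

To secure A1, we also require that all values $\psi_j(\pi)$ and all dummy parameters lie in $[-2,2]$.

Each condition $t'\le\varphi(a)\le t''$ becomes one grid point, with the error
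$$|t'+t''-2\varphi(a)|/(t''-t').$$
This error is at most $1+\epsilon$ precisely if the condition is violated by at most $\epsilon(t''-t')/2$. For a suitable $C$, there are at most $n^C$ points, and multiplication of all data by $2\Lambda^{\nu+2}$ makes them integers of modulus at most $n^C$. The common factor does not affect $\epsilon$-solutions, and we disregard it.

If $\omega_J$ is even, then $\psi_j:=Q_j(\cdot,\pi_j)$ satisfies all conditions by Lemma 4.2. Thus, $\mu\le1$.

If $\omega_J$ is odd, no point has $E(a)\le1+\epsilon$. For, adding the relaxed conditions (20) along $\pi_0,\dots,\pi_J$ would give
$$1-\frac\epsilon2\le\psi_J(\pi_J)\le\frac\epsilon2\Big(1+\sum_{j<J}t_j\Big)\le\frac\epsilon2(3\ell^\nu-1),$$
in contradiction to (18).

The data at each grid point depend on at most one of the maps $f_j$. We place first the points whose data Player I knows, and then the others. The players can simulate a sweep by two messages containing the memory of the method. After $s$ sweeps, both know the output. With two further messages, they determine whether its error is at most $1+\epsilon$ at all points. This gives the parity of $\omega_J$ with probability at least $2/3$.

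By the choice of $N$, the bound in Lemma 4.1 is less than $2/3$ for large $n$. Therefore, $2s+2>J$, and the assertion follows from (19). □

## 5. Conclusions

We have shown that a discretized linear Chebyshev problem, singular or not, can be solved to relative accuracy $\epsilon$ by $\tilde O((n/\epsilon)^{1/3}+1/\epsilon)$ weighted least-squares steps. The nonvertex points which achieve this stay close to the preceding solution in a norm adapted to the accumulated slacks, and they are averaged with increasing weights. For $n^{-1/2}\le\epsilon\le1/2$, no sweep method storing polynomially many bits can save a fixed power of $n$ over this bound.

The upper bound is proved in exact arithmetic and has large constants. We have neither analyzed rounding errors nor tested the method numerically. The lower bound uses specially constructed bases, so that fewer sweeps may suffice for particular spaces, such as polynomials in two or three variables.
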